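# A Short Proof of the Structural Controllability Criterion for Diffusive Networks of Identical Subsystems with Vector-Weighted Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers undirected networks of identical, diffusively coupled, single-input-multi-output linear subsystems with vector-weighted edges, in which at least one subsystem has no external input. Zhang, Xia, Gao and Zhang proved that such a network is structurally controllable exactly when the subsystem is controllable and observable and every vertex is reachable from an input. We give a short proof that uses only the Kalman and PBH tests. Subsystems are attached one at a time by weak edges. Rescaling the new state turns the weak-edge limit into a cascade, and one multiplication by a synchronous eigenvector shows that this cascade is controllable. The same argument covers graphs with both directed and undirected edges. It also covers matrix weights when the subsystem has no fixed mode.

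## I. Introduction

In a diffusive network, each subsystem responds to the differences between its own output and those of its neighbors. The coupling weights are rarely known exactly, so one asks whether the network is controllable for some, and hence almost all, weights. This is structural controllability.

For single integrators running a consensus protocol, the question is decided by connectivity [3], [4]. Relatedly, the Laplacian of a connected undirected graph generically has simple eigenvalues and eigenvectors without zero entries [5]. A recent result of the same kind is [6].

For identical high-order single-input-single-output (SISO) subsystems, controllability splits into a condition on the subsystem and one on the interconnection matrix [7]. Multi-input-multi-output (MIMO) subsystems are studied in [8], [9]. Zhang, Xia, Gao and Zhang [1] settled structural controllability of undirected diffusive networks of identical single-input-multi-output subsystems with vector-weighted edges.

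This paper gives a simpler proof of their theorem (Theorem 1) and of its two extensions. The first extension allows directed edges as well (Theorem 2). The second allows matrix weights, for MIMO subsystems without fixed modes (Theorem 3). Sufficiency in all three comes from one short step, Proposition 1.

There are three arguments to compare with.

- The proof in [1] invokes the Corfmat–Morse criterion [10] and verifies its two conditions. One needs an analysis of auxiliary digraphs of transfer matrices. The other needs a generic-rank induction with Schur complements and a determinant expansion.
- The closest argument to ours is that of Zhang, Xia and Zhai [2, Theorem 1], for SISO subsystems on directed graphs. It adds one leaf at a time, and moves the poles of the leaf away from the existing poles and from the zeros of a transfer function. It depends on a block triangular form, which an undirected edge destroys.
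- Theorem 1 can also be assembled from known theorems. One merges the outputs into a single output, passes to a scalar Laplacian by [7], and applies [5, Theorem 3.1 and Corollary 5.1]. This is brief only if those theorems are taken as given.

The proof below needs no structural controllability criterion, no transfer function, no reduction to a scalar Laplacian, and no separation or tracking of eigenvalues.

Several of its ingredients are old. Growing a spanning forest and giving the other edges weight zero is done in [1], [2]. Leaves of small weight are used for scalar Laplacians in [5], [6], and [6] also uses orthogonality to the all-ones vector. Controllability of cascades goes back to Gilbert [11], and taking a generic combination of outputs is a standard device [12]. What is new, to our knowledge, is the proof of Proposition 1: a rescaling that produces a cascade, followed by a test against a synchronous eigenvector.

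Section II states the problem and Section III the results. Section IV contains the proofs, Section V treats matrix weights, and Section VI concludes.

*Notations:* $\sigma(A)$ is the spectrum of $A$, $\otimes$ is the Kronecker product, $e_i$ is a standard basis column, and $\mathbf 1$ is an all-ones column. Eigenvectors are nonzero and may be complex. Left eigenvectors are rows.

## II. Problem Formulation

Let $\mathcal G_{\rm sys}$ be an undirected graph without self-loops on $\{1,\dots,N\}$. Fix $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $C\in\mathbb R^{r\times n}$. The subsystem at vertex $i$ obeys

$$
\dot x_i=Ax_i+b\Big(\delta_iu_i+\sum_{j\ne i}W_{ij}C(x_j-x_i)\Big). \tag{1}
$$

Here $\delta_i\in\{0,1\}$, and the vertices in $\mathcal I_u=\{i:\delta_i=1\}$ are called *driven*. Each edge $\{i,j\}$ carries a free weight $W_{ij}=W_{ji}\in\mathbb R^{1\times r}$, and $W_{ij}=0$ for non-edges. As in [1], an edge may have weight zero; Remark 1 shows that this convention is immaterial.

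Stacking the states gives $\dot x=A_{\rm sys}x+B_{\rm sys}u$, with

$$
A_{\rm sys}=I_N\otimes A-(I_N\otimes b)L(I_N\otimes C),\qquad B_{\rm sys}=\Delta\otimes b. \tag{2}
$$

Here $\Delta=\operatorname{diag}\{\delta_1,\dots,\delta_N\}$, and the Laplacian $L$ has off-diagonal blocks $-W_{ij}$ and diagonal blocks $\sum_{j\ne i}W_{ij}$.

The coupling in (1) vanishes when all the $x_i$ are equal. Hence, for any weights, symmetric or not,

$$
Av=\lambda v\quad\Longrightarrow\quad A_{\rm sys}(\mathbf 1\otimes v)=\lambda(\mathbf 1\otimes v). \tag{3}
$$

For $v\neq0$, we call $\mathbf 1\otimes v$ a *synchronous eigenvector*.

**Definition 1.** The network (1) is *structurally controllable* if $(A_{\rm sys},B_{\rm sys})$ is controllable for some choice of the edge weights.

**Problem 1.** Decide from $A$, $b$, $C$, $\mathcal I_u$ and $\mathcal G_{\rm sys}$ whether the network (1) is structurally controllable.

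The only results used without proof are two textbook tests [13]. Let $F$ be a $d\times d$ matrix.

- *Kalman test.* $(F,G)$ is controllable if and only if $[G,FG,\dots,F^{d-1}G]$ has rank $d$.
- *PBH test.* $(F,G)$ is controllable if and only if $[\lambda I-F,\,G]$ has rank $d$ for all $\lambda\in\mathbb C$, that is, $yG\ne0$ for every left eigenvector $y$ of $F$. Dually, $(A,C)$ is observable if and only if $Cv\neq0$ for every right eigenvector $v$ of $A$.

Suppose that $(F,G)$ depends polynomially on real parameters and is controllable at one parameter value. Then some $d\times d$ minor of the Kalman matrix is a nonzero polynomial. So the pair is controllable for almost all values, and for all but finitely many values if there is only one parameter. We refer to this fact as *genericity*.

## III. Main Results

This section states the criterion and its extension to graphs with directed edges. Both are proved in Section IV.

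**Definition 2.** A vertex is *input-reachable* if a path, possibly of length zero, leads to it from a driven vertex. The topology is *globally input-reachable* if every vertex is input-reachable.

**Theorem 1** ([1, Theorem 1])**.** *Let $|\mathcal I_u|<N$. The network (1) is structurally controllable if and only if both of the following hold:*

1. *$(A,b)$ is controllable and $(A,C)$ is observable;*
2. *the topology is globally input-reachable.*

**Example 1.** This example previews the proof. Take single integrators ($A=0$, $b=C=1$). Drive vertex 1 only, and join it to vertices 2 and 3 with weights $w\ne0$ and $\varepsilon$. The Kalman determinant is $w\varepsilon(w-\varepsilon)$, which vanishes at $\varepsilon=0$ because vertex 3 is cut off. In the coordinates $(x_1,x_2,x_3/\varepsilon)$ it becomes $w(w-\varepsilon)$, which does not vanish there. After rescaling, it is therefore enough to examine $\varepsilon=0$.

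The scalar Laplacian case is a consequence of our proof, not an input to it. It follows from Theorem 1 with $A=0$ and $b=C=1$, together with genericity.

**Corollary 1** ([1, Corollary 1])**.** *For almost all scalar edge weights on a connected undirected graph with $N\ge2$ vertices, every pair $(-L,e_i)$ is controllable.*

Following [1], a topology is *semi-symmetric* if it may contain both undirected and directed edges. A directed edge from $j$ to $i$ carries a free weight $W_{ij}$ that is not tied to $W_{ji}$. Paths must respect the direction of such edges.

**Theorem 2** ([1, Theorem 2])**.** *Let $|\mathcal I_u|<N$ and let the topology be semi-symmetric. The network (1) is structurally controllable if and only if Conditions 1) and 2) of Theorem 1 hold.*

## IV. Analysis

We prove Theorems 1 and 2 together. Necessity is standard (compare [8], [9]), and we include it for completeness.

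***Proof of necessity in Theorems 1 and 2:*** Fix any weights. We show that the failure of any one condition makes the network uncontrollable.

Suppose $zb=0$ for a left eigenvector $z$ of $A$. By (2), $[z,0,\dots,0]$ is a left eigenvector of $A_{\rm sys}$ that annihilates $B_{\rm sys}$.

Suppose $Av=\lambda v$ and $Cv=0$ with $v\ne0$. By (2), the $N$ independent vectors $e_i\otimes v$ lie in the kernel of $\lambda I-A_{\rm sys}$. Hence

$$
\operatorname{rank}[\lambda I-A_{\rm sys},\,B_{\rm sys}]\le Nn-N+|\mathcal I_u|<Nn.
$$

Suppose some vertices are not input-reachable. They receive no external input and no signal from an input-reachable vertex, so their states do not depend on $u$. $\square$

For sufficiency, every edge weight will be a scalar multiple of one row $W$, which we choose first.

**Lemma 1.** *If $(A,b)$ is controllable and $(A,C)$ is observable, there is $W\in\mathbb R^{1\times r}$ such that $H=bWC$ has the following property.*

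> **(P)** *For each left eigenvector $z$ of $A$, there is a right eigenvector $v$ of $A$, with the same eigenvalue, such that $zHv\ne0$.*

***Proof:*** Pick one right eigenvector $v_\lambda$ for each $\lambda\in\sigma(A)$. Since $Cv_\lambda\ne0$, the polynomial $[1,s,\dots,s^{r-1}]\,Cv_\lambda$ in $s$ is nonzero. Choose a real $s$ that is a root of none of these finitely many polynomials, and put $W=[1,s,\dots,s^{r-1}]$. A left eigenvector $z$ for $\lambda$ has $zb\ne0$, so $zHv_\lambda=(zb)(WCv_\lambda)\ne0$. $\square$

**Proposition 1.** *Let $H=bWC$ satisfy (P). Take a controllable network of the form (1), and attach a new undriven subsystem to a vertex $j$ by one edge of weight $\varepsilon W$. The edge may be undirected, or directed from $j$ to the new vertex. Then the enlarged network is controllable for all but finitely many $\varepsilon\in\mathbb R$.*

***Proof:*** Write the given network as $\dot x=Fx+Gu$, and put $E=e_j^{\intercal}\otimes I_n$, so that $Ex=x_j$. Let $\theta=1$ if the new edge is undirected and $\theta=0$ otherwise. For $\varepsilon\ne0$, write the state of the new subsystem as $\varepsilon\xi$. In the coordinates $(x,\xi)$, the enlarged network is

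$$
\begin{aligned}
\dot x&=Fx+Gu+\theta\varepsilon E^{\intercal}H(\varepsilon\xi-Ex),\\
\dot\xi&=A\xi+H(Ex-\varepsilon\xi).
\end{aligned} \tag{4}
$$

The coefficients of (4) are polynomials in $\varepsilon$. By genericity, it suffices to show that (4) is controllable at $\varepsilon=0$, where it is the cascade

$$
\dot x=Fx+Gu,\qquad \dot\xi=A\xi+HEx.
$$

By the PBH test, we must show that for every $\lambda\in\mathbb C$ the equations

$$
zA=\lambda z,\qquad y(\lambda I-F)=zHE,\qquad yG=0 \tag{5}
$$

force $[y,z]=0$. Suppose $z\ne0$, and take $v$ from (P). Multiply the middle equation on the right by $\mathbf 1\otimes v$. By (3), applied to $F$,

$$
0=y(\lambda I-F)(\mathbf 1\otimes v)=zHE(\mathbf 1\otimes v)=zHv\ne0,
$$

a contradiction. So $z=0$. Now (5) reads $yF=\lambda y$ and $yG=0$, and controllability of $(F,G)$ gives $y=0$. $\square$

***Proof of sufficiency in Theorems 1 and 2:*** Take $W$ from Lemma 1. Start with the driven vertices and no edges. This network consists of uncoupled copies of $(A,b)$, each with its own input, so it is controllable.

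As long as some vertex is missing, global input-reachability provides an edge leading from an included vertex to a missing one. Add that vertex and that edge, with a weight given by Proposition 1. The network stays controllable. When all vertices are included, give the unused edges weight zero. $\square$

**Remark 1.** The weights constructed have the form $W_{ij}=w_{ij}W$, with one real scalar per edge. By genericity in these scalars, almost all weights of this form give a controllable network. In particular, under Conditions 1) and 2), every edge can be given a positive multiple of $W$.

## V. Extension with Matrix-Weighted Edges

Now replace $b$ in (1) and (2) by $B\in\mathbb R^{n\times p}$. Let $u_i\in\mathbb R^p$ and $W_{ij}\in\mathbb R^{p\times r}$, still with $W_{ij}=W_{ji}$ on undirected edges. Identity (3) remains true, and only the choice of $W$ needs a new argument.

**Definition 3.** A *fixed mode* of $(A,B,C)$ is a number that is an eigenvalue of $A+BKC$ for every $K\in\mathbb R^{p\times r}$.

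A left eigenvector $z$ of $A$ with $zB=0$ yields a fixed mode, and so does a right eigenvector $v$ with $Cv=0$. Thus, if there is no fixed mode, $(A,B)$ is controllable and $(A,C)$ is observable.

**Lemma 2.** *If $(A,B)$ is controllable and $(A,C)$ is observable, there is $W\in\mathbb R^{p\times r}$ such that $H=BWC$ satisfies (P).*

***Proof:*** For $\lambda\in\sigma(A)$, let the rows of $Z_\lambda$ be a basis of the left eigenspace, and the columns of $V_\lambda$ a basis of the right eigenspace. These spaces have the same dimension, so we may define

$$
f_\lambda(W)=\det(Z_\lambda BWCV_\lambda).
$$

By the PBH test, $Z_\lambda B$ has full row rank and $CV_\lambda$ has full column rank. Let $R$ be a right inverse of the former and $S$ a left inverse of the latter, both over $\mathbb C$. Then $f_\lambda(RS)=1$, so $f_\lambda$ is a nonzero polynomial in the entries of $W$.

The product $\prod_{\lambda\in\sigma(A)} f_\lambda$ is therefore a nonzero polynomial, and it is nonzero at some real $W$. For this $W$, every matrix $Z_\lambda HV_\lambda$ is invertible. A left eigenvector for $\lambda$ has the form $z=aZ_\lambda$ with $a\ne0$. Hence $zHV_\lambda\neq0$, and some column $v$ of $V_\lambda$ has $zHv\ne0$. $\square$

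**Theorem 3** ([1, Theorem 3] in the undirected case)**.** *Let $(A,B,C)$ have no fixed mode, and let the topology be undirected or semi-symmetric. The matrix-weighted network is structurally controllable if and only if the topology is globally input-reachable.*

***Proof:*** The states of vertices that are not input-reachable do not depend on $u$, which gives necessity.

For sufficiency, take $W$ from Lemma 2. The proof of Proposition 1 uses only equations (4), identity (3), property (P) and controllability of $(F,G)$. It therefore holds unchanged with $H=BWC$. Start with uncoupled copies of the controllable pair $(A,B)$ at the driven vertices, and attach the other vertices one at a time as in Section IV. $\square$

## VI. Conclusions

We have derived the three theorems of [1], under their original hypotheses, from the Kalman and PBH tests. Two observations carry the proof. First, after rescaling, a weakly attached subsystem is in the limit driven by the network without acting back on it, so undirected edges are no harder than directed ones. Second, diffusive coupling preserves the synchronous eigenvectors, and under (P) these rule out any uncontrollable mode of the resulting cascade.

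## References

[1] Y. Zhang, Y. Xia, H. Gao, and G. Zhang, "Structural controllability of undirected diffusive networks with vector-weighted edges," *IEEE Control Systems Letters*, vol. 4, 2020. arXiv:2003.03981.

[2] Y. Zhang, Y. Xia, and D.-H. Zhai, "Structural controllability of networked relative coupling systems," *Automatica*, vol. 128, 2021. arXiv:1911.06450.

[3] D. Goldin and J. Raisch, "On the weight controllability of consensus algorithms," in *Proc. European Control Conference*, 2013.

[4] M. Kazemi, M. Zamani, and Z. Chen, "Structural controllability of a consensus network with multiple leaders," *IEEE Transactions on Automatic Control*, vol. 64, 2019. arXiv:1803.05091.

[5] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," *SIAM Journal on Applied Mathematics*, vol. 78, 2018. Numbering follows arXiv:1704.01677.

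[6] S. Pineda Montoya, E. Gallego González, J. Porras Barrera, and J. H. Rúa Muñoz, "Laplacian eigenvectors of generically weighted graphs have pairwise distinct coordinates," arXiv:2611.21979, 2026.

[7] S. Hara, T. Hayakawa, and H. Sugata, "LTI systems with generalized frequency variables: A unified framework for homogeneous multi-agent dynamical systems," *SICE Journal of Control, Measurement, and System Integration*, vol. 2, pp. 299–306, 2009.

[8] L. Wang, G. Chen, X. Wang, and W. K. S. Tang, "Controllability of networked MIMO systems," *Automatica*, vol. 69, 2016. arXiv:1505.01255.

[9] Y. Zhang and T. Zhou, "Controllability analysis for a networked dynamic system with autonomous subsystems," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[10] J.-P. Corfmat and A. S. Morse, "Structurally controllable and structurally canonical systems," *IEEE Transactions on Automatic Control*, vol. 21, 1976.

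[11] E. G. Gilbert, "Controllability and observability in multivariable control systems," *Journal of SIAM, Series A: Control*, 1963.

[12] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

[13] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.
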